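\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cone}{\operatorname{cone}}

\begin{document}

\title{On the Exact Strength of Triangle and Quadrilateral Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a mixed integer program with two rows, two free integer variables and nonnegative continuous variables, Basu, Bonami, Cornu\'ejols and Margot showed that the triangle closure and the quadrilateral closure are each within a factor $2$ of the integer hull. Later work placed the best factors between $9/8$ and $3/2$. We compute both factors exactly, for every choice of the fractional point $f$. They depend only on the denominator $q$ of $f$, and they coincide if and only if $q\ge5$. In particular, the worst case for the triangle closure is $(1+\sqrt2)/2$, and Type 2 triangles suffice to achieve this guarantee. The proof rests on a closed formula for the strength of each individual quadrilateral or Type 3 triangle inequality.
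\end{abstract}

\section{Introduction}

We study the two-row model of Andersen, Louveaux, Weismantel and Wolsey \cite{alww},
\begin{equation}\label{model}
x=f+\sum_{j=1}^k r^js_j,\qquad x\in\Z^2,\qquad s\in\R^k_+,
\end{equation}
where $f\in\Q^2\setminus\Z^2$ and the rays $r^1,\dots,r^k$ are nonzero rational vectors. The \emph{integer hull} $R_f^k$ is the convex hull of the vectors $s$ that occur in solutions of (\ref{model}). The \emph{denominator} of $f$ is the least positive integer $q$ with $qf\in\Z^2$. Throughout, $\tau=1/q$.

A closed convex set $B\subseteq\R^2$ is \emph{lattice-free} if its interior misses $\Z^2$. Suppose that $f$ is interior to $B$, and let $\psi_B$ be the gauge of $B-f$. Then the intersection cut \cite{balas}
\begin{equation}\label{cut}
\sum_{j=1}^k\psi_B(r^j)s_j\ge1
\end{equation}
is valid for $R_f^k$. Together with $s\ge0$, the cuts from maximal lattice-free sets describe $R_f^k$ (see \cite{alww,cm} and \cite[Section 1.2]{bbcm}).

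By a theorem of Lov\'asz \cite{lovasz}, the maximal lattice-free sets with nonempty interior are the splits, and the lattice-free triangles and quadrilaterals that have an integral point in the relative interior of every edge. For a quadrilateral, these four points span a parallelogram of area $1$. Dey and Wolsey \cite{dw} distinguish three kinds of maximal triangles.
\begin{itemize}
\item \emph{Type 1}: the vertices are integral, and the relative interior of each edge contains one integral point.
\item \emph{Type 2}: some vertex is fractional, the relative interior of each edge at that vertex contains one integral point, and the opposite edge contains two or more integral points.
\item \emph{Type 3}: the boundary contains only three integral points.
\end{itemize}

The \emph{triangle closure} $T_f^k$ consists of the $s\ge0$ that satisfy (\ref{cut}) for all maximal lattice-free triangles with $f$ in their interior. The \emph{quadrilateral closure} $Q_f^k$ and the \emph{Type 2 closure} $U_f^k$ are defined in the same way, from maximal lattice-free quadrilaterals and from Type 2 triangles. Both $T_f^k$ and $Q_f^k$ are contained in $U_f^k$ (see Section \ref{sec:normal}).

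\subsection{Motivation}

How much is lost by using only one of these families? Following Goemans \cite{goemans}, write $\alpha R_f^k=\{s:\alpha s\in R_f^k\}$, a set that grows with $\alpha$. Define
\[
\alpha_T(f)=\inf\{\alpha\ge1:\ T_f^k\subseteq\alpha R_f^k\ \text{ for all $k$ and all } r^1,\dots,r^k\},
\]
and define $\alpha_Q(f)$ and $\alpha_U(f)$ likewise.

Basu, Bonami, Cornu\'ejols and Margot \cite[Theorem 1.7]{bbcm} proved that $\alpha_T(f)\le2$ and $\alpha_Q(f)\le2$. They also showed that the split closure has no such guarantee. Awate \cite{awate} lowered the bound on $\alpha_Q(f)$ to $1.71$. The best published bounds that we know are due to Awate, Cornu\'ejols, Guenin and Tun\c{c}el \cite{acgt}: for each of the three closures, the supremum over $f$ lies between $9/8$ and $3/2$. Awate \cite{awate} showed that $9/8$ is the exact factor for the triangle closure against a one-parameter family of symmetric quadrilaterals centered at $f$. For any number of rows, Averkov, Basu and Paat \cite{abp} determined how many facets the lattice-free sets need for the factor to be finite, both uniformly in $f$ and with the denominator of $f$ fixed. Their bounds do not improve the planar constants.

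\subsection{Results}

For $0\le t\le1$ and $a,c>0$, let
\[
\varphi_t(a,c)=2+a+c+\frac{t(2+c)}{a}+\frac{1-t}{c},
\]
and put
\[
\nu(t)=\inf_{a\ge c>0}\varphi_t(a,c),\qquad
\bar\nu(t)=\min_{c>0}\varphi_t(c,c)=2+t+2\sqrt{2+2t}.
\]

\begin{theorem}\label{thm:main}
Let $f\in\Q^2\setminus\Z^2$ have denominator $q$. Then
\[
\alpha_T(f)=\alpha_U(f)=1+\frac1{\nu(1/q)},\qquad
\alpha_Q(f)=1+\frac1{\bar\nu(1/q)}=1+\frac{q}{2q+1+2\sqrt{2q(q+1)}}.
\]
The three numbers are equal when $q\ge5$. When $q\le4$, we have $\alpha_T(f)>\alpha_Q(f)$.
\end{theorem}

Some rounded values follow. All of them exceed $9/8$.
\[
\begin{array}{c|ccccccc}
q&2&3&4&5&10&100&\to\infty\\ \hline
\alpha_T(f)=\alpha_U(f)&1.1750&1.1802&1.1849&1.1887&1.1974&1.2061&1.2071\\
\alpha_Q(f)&1.1677&1.1786&1.1848&1.1887&1.1974&1.2061&1.2071
\end{array}
\]

\begin{corollary}\label{cor:main}
For all $f,r^1,\dots,r^k$,
\[
R_f^k\subseteq T_f^k\subseteq U_f^k\subseteq\frac{1+\sqrt2}{2}\,R_f^k .
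\]
For every $\alpha<(1+\sqrt2)/2$, some instance has $T_f^k\not\subseteq\alpha R_f^k$.
\end{corollary}

We derive Theorem \ref{thm:main} from a statement about a single inequality. To each Type 3 triangle or maximal lattice-free quadrilateral $B$ with $f$ in its interior, formula (\ref{N}) below attaches a number $N(B,f)\in(0,\infty]$. It is an explicit piecewise rational function of $f$ and of the slopes of the edges of $B$. We read $N/(N+1)$ as $1$ when $N=\infty$.

\begin{theorem}\label{thm:single}
Let $B$ be a Type 3 triangle or a maximal lattice-free quadrilateral with $f$ in its interior, and let $N=N(B,f)$.
\begin{itemize}
\item[(i)] Every $s\in U_f^k$ satisfies $\displaystyle\sum_{j=1}^k\psi_B(r^j)s_j\ge\frac N{N+1}$.
\item[(ii)] Suppose that $N<\infty$ and that, for each corner of $B$, one of the rays points from $f$ to that corner. Then equality holds in (i) at some point of $T_f^k$ if $B$ is a quadrilateral, and at some point of $Q_f^k$ if $B$ is a triangle.
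\end{itemize}
\end{theorem}

Several ingredients come from earlier work. The reduction to corner rays, the limit argument in Lemma \ref{lem:limit}, and the comparison of one inequality with a few Type 2 inequalities are from \cite{bbcm}. Triangles obtained by sliding vertices along corner rays are used in \cite{acgt}, and related tilting arguments appear in \cite{cm,bhk}. The proof of (ii) extends the argument of Cornu\'ejols, Guenin and Tun\c{c}el for the bound $9/8$ (see \cite{awate,acgt}), which starts from the fact that some edge of a lattice-free triangle cuts off two vertices of the unit square. Our contribution is to obtain matching bounds for every pair $(B,f)$, and then to optimize over $B$.

\section{Tools}

\subsection{Normal forms}\label{sec:normal}

Let $D=\{x:g_i(x)\ge0,\ i\in I\}$ be lattice-free, where the $g_i$ are finitely many affine functions with $g_i(f)>0$. Then
\begin{equation}\label{gauge}
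\psi_D(x-f)=\max_{i\in I}\Big(1-\frac{g_i(x)}{g_i(f)}\Big).
\end{equation}
The maximum is nonnegative because the recession cone of $D$ has empty interior.

A \emph{frame} of order $n\in\{3,4\}$ is a tuple $(X_1,\dots,X_n)$ of affine functions that equals
\[
(x_1,\ x_2,\ 1-x_1-x_2)\qquad\text{or}\qquad(1-x_1,\ 1-x_2,\ x_1,\ x_2)
\]
after an affine unimodular change of coordinates. Indices are taken modulo $n$. Cyclic shifts and reversals of frames are frames. Let $y^j$ be the integral point at which $X_{j-1}=X_j=0$.

Call $m\in\R^n$ \emph{admissible} if all $m_j>0$ and, when $n=3$, all $m_j<1$. For such $m$, let
\[
G_j=X_{j-1}+m_jX_j,\qquad B(m)=\{x:G_j(x)\ge0,\ j=1,\dots,n\}.
\]
This set is lattice-free. Indeed, consider an integral point. If $n=4$, two consecutive functions $X_{j-1},X_j$ are nonpositive there, so $G_j\le0$. If $n=3$, some $j$ has $X_{j+1}\ge1$ and $X_{j+2}\le0$ there, so $G_j=m_j(1-X_{j+1})+(1-m_j)X_{j+2}\le0$.

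Define numbers $h_j>0$ and points $v^j$ by
\begin{equation}\label{vertex}
(X_{j-1},X_j,X_{j+1})(v^j)=h_j\Big(m_j,\,-1,\,\frac1{m_{j+1}}\Big),\qquad
\frac1{h_j}=\begin{cases}m_j+1/m_{j+1}-1&(n=3),\\ m_j+1/m_{j+1}&(n=4).\end{cases}
\end{equation}
When $n=4$, the remaining function is
\begin{equation}\label{opposite}
X_{j+2}=X_{j-1}-X_j+X_{j+1}.
\end{equation}
At $v^j$, the functions $G_j$ and $G_{j+1}$ vanish and the other $G_l$ are positive. So $B(m)$ is an $n$-gon with corners $v^1,\dots,v^n$. Evaluating $X_{j-1}$ and $X_j$ shows that
\begin{equation}\label{ycomb}
y^j=\frac1{H_j}\Big(\frac{1}{h_j}v^j+\frac{m_j}{h_{j-1}}v^{j-1}\Big),\qquad\text{where } H_j=\frac1{h_j}+\frac{m_j}{h_{j-1}} .
\end{equation}
Thus every edge has an integral point in its relative interior, and $B(m)$ is maximal.

A \emph{Type 2 set} is a set $\{X_4\ge0,\ g\ge0,\ g'\ge0\}$, where $(X_1,\dots,X_4)$ is a frame and $g\in\cone(X_1,X_2)$, $g'\in\cone(X_2,X_3)$ are nonzero. It is lattice-free, since an integral point with $X_4>0$ has $X_2\le0$ and $\min\{X_1,X_3\}\le0$.

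\begin{lemma}\label{lem:forms}
Splits and triangles of Types 1 and 2 are Type 2 sets. Every Type 3 triangle is of the form $B(m)$ with $n=3$. Every maximal lattice-free quadrilateral is of the form $B(m)$ with $n=4$ and $m_1m_2m_3m_4\le1$.
\end{lemma}

\begin{proof}
For a split, take $g=g'=X_2$. For a triangle of Type 1 or 2, take two consecutive integral points of one edge, and the integral points in the relative interiors of the other two edges. They span a quadrilateral with no further integral point, which is the unit square in suitable coordinates. The same holds for the four integral points of a maximal quadrilateral. An affine function that is nonnegative on the square and vanishes at $y^j$ lies in $\cone(X_{j-1},X_j)$. This gives the stated forms. For a quadrilateral, reversing the frame inverts $m_1m_2m_3m_4$.

The claim on Type 3 triangles is \cite[Lemma 7.5]{bbcm}. In the notation used there, the frame is $(x_1,1-x_1-x_2,x_2)$ and $m=(t_2,\ t_1/(1+t_1),\ 1-1/t_3)$.
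\end{proof}

\begin{lemma}\label{lem:limit}
The cut from a Type 2 set with $f$ in its interior is valid for $U_f^k$ and for $Q_f^k$.
\end{lemma}

\begin{proof}
Perturb $g$ and $g'$ so that all four of their coefficients are positive. The set becomes a Type 2 triangle, with $y^4$ and $y^1$ on one edge. If we also replace $X_4\ge0$ by $X_4+\varepsilon X_1\ge0$ and $X_4+\varepsilon X_3\ge0$, with $\varepsilon>0$, it becomes a quadrilateral $B(m)$. In both cases, (\ref{gauge}) shows that the cut coefficients converge to the original ones as the perturbation vanishes.
\end{proof}

In particular, $Q_f^k\subseteq U_f^k$.

\subsection{The number $N(B,f)$}

Let $B=B(m)$ have $f$ in its interior, with $m_1m_2m_3m_4\le1$ if $n=4$. Put $d_j=X_j(f)$. Each $d_j$ is an integer multiple of $\tau$, and
\begin{equation}\label{gamma}
\gamma_j:=G_j(f)=d_{j-1}+m_jd_j>0 .
\end{equation}
Define
\[
b_j=\begin{cases}\dfrac{d_{j-1}+d_j}{1-m_j}&(n=3),\\[2mm] d_j&(n=4),\end{cases}
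\qquad M_j=\max\{b_j,\ m_{j+1}m_{j+2}b_{j+2}\},\qquad \Delta=1-(-1)^n\prod_{j=1}^nm_j .
\]
For $n=3$ we have $b_j=d_j+\gamma_j/(1-m_j)$. Hence, for both values of $n$,
\begin{equation}\label{bd}
b_j\ge d_j\qquad\text{and}\qquad b_{j-1}+m_jb_j>0 .
\end{equation}
Every $M_j$ is positive. This follows from (\ref{bd}) if $n=3$, and from $b_j+b_{j+2}=1$ if $n=4$. We set
\begin{equation}\label{N}
N(B,f)=\frac1\Delta\sum_{j=1}^nH_jM_j ,
\end{equation}
with $N(B,f)=\infty$ if $\Delta=0$. By (\ref{vertex}), $H_j=\Delta/m_{j+1}$ when $n=3$, and $H_j=1+m_j+m_{j-1}m_j+1/m_{j+1}$ when $n=4$. Therefore
\begin{align}
N&=\sum_{j=1}^3\max\Big\{\frac{b_j}{m_{j+1}},\ m_{j-1}b_{j-1}\Big\}&&(n=3),\label{N3}\\
N&=\frac1{1-m_1m_2m_3m_4}\sum_{j=1}^4\Big(1+m_j+m_{j-1}m_j+\frac1{m_{j+1}}\Big)\max\{d_j,\ m_{j+1}m_{j+2}d_{j+2}\}&&(n=4).\label{N4}
\end{align}

\begin{example}
If $n=4$ and $m_j=d_j=1/2$ for all $j$, then $N=8$. This is the known example with factor $1+1/N=9/8$. Now take $f=(1/2,0)$ and the quadrilateral
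\[
x_1-100x_2\le1,\qquad 2x_1+x_2\le3,\qquad x_2-x_1\le1,\qquad x_1+10x_2\ge0 .
\]
Here $m=(1/100,\,1/2,\,1,\,10)$ and $d=(1/2,\,1,\,1/2,\,0)$. So $N=1193/190$, and the factor exceeds $1.159$.
\end{example}

\subsection{The function $\nu$}

\begin{lemma}\label{lem:nu}
\begin{itemize}
\item[(i)] The function $\nu$ is concave on $[0,1]$, and $\nu(t)\le\bar\nu(t)\le(1+\sqrt2)(2+t)$.
\item[(ii)] We have $\nu(t)=\bar\nu(t)$ for $t\le1/5$, and $\nu(t)<\bar\nu(t)$ for $t\ge1/4$.
\item[(iii)] If $\tau=1/q$ for an integer $q\ge2$, then $\nu(t)\ge\nu(\tau)$ for all $t\in[\tau,1-\tau]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $\nu$ is an infimum of affine functions of $t$. The last inequality follows from $\sqrt{1+t}\le1+t/2$.

(ii) In the variables $(\log a,\log c)$, the function $\varphi_t$ is convex and the domain $a\ge c$ is a half-plane. On the boundary, the minimum is at $a=c=c_0=\sqrt{(1+t)/2}$. This point is a minimum over the half-plane exactly when $\partial\varphi_t/\partial a\ge0$ there. That condition reads $c_0^2\ge t(2+c_0)$, that is, $t(3+2c_0)\le1$. The claim follows because $1/2<c_0\le1$.

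(iii) By concavity it suffices to show $\nu(1-\tau)\ge\nu(\tau)$, and we may assume $\tau\le1/3$. First, $\varphi_1(a,c)\ge2+a+2/a$, so $\nu(1)\ge2(1+\sqrt2)$. Next,
\[
\varphi_{2/3}(a,c)\ge2+c+\frac1{3c}+2\sqrt{\tfrac23(2+c)} .
\]
The right-hand side is at least $2+4/3+4/\sqrt3$ for $c\le1/3$, and at least $2+2/\sqrt3+2\sqrt{14}/3$ for $c\ge1/3$. Both numbers exceed $5.64$, so $\nu(2/3)\ge\frac73(1+\sqrt2)$. By (i),
\[
\nu(1-\tau)\ge(1-3\tau)\nu(1)+3\tau\,\nu(2/3)\ge(1+\sqrt2)(2+\tau)\ge\nu(\tau).\qedhere
\]
\end{proof}

\section{A single inequality vs.\ the closures}

This section proves Theorem \ref{thm:single}. Let $B=B(m)$. We may assume $\Delta>0$: when $\Delta=0$, part (i) follows by decreasing $m_1$ slightly and passing to the limit in (\ref{gauge}).

We write the coefficients of a competing cut on the corner rays $v^j-f$ as $1+h_jw_j$, so that $B$ itself corresponds to $w=0$. Validity at the points $y^j$ confines $w$ to a simplicial cone. Along each extreme ray of this cone we reach the cut of a Type 2 set, and a convex combination of these $n$ cuts gives (i). For (ii), we show that the hyperplane through these $n$ points separates $w=0$ from all cuts of the competing family.

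\subsection{Two lemmas}

Define a linear map $L:\R^n\to\R^n$ by $(Lw)_j=w_j+m_jw_{j-1}$. Define $\omega^i\in\R^n$ by
\[
\omega^i_i=1,\qquad \omega^i_{i+l}=-m_{i+l}\,\omega^i_{i+l-1}\quad(l=1,\dots,n-1).
\]
Then $L\omega^i$ is $\Delta$ times the $i$th unit vector. Hence $L$ is invertible, and
\begin{equation}\label{inverse}
w=\frac1\Delta\sum_{i=1}^n(Lw)_i\,\omega^i\qquad\text{for all }w\in\R^n .
\end{equation}

\begin{lemma}\label{lem:M}
For every $i$, we have $\max_j b_j\omega^i_j=M_i$.
\end{lemma}

\begin{proof}
The positive entries of $\omega^i$ have indices $i$ and $i+2$, and they give the two terms in the definition of $M_i$. If $\omega^i_j<0$, then $\omega^i_j=-m_j\omega^i_{j-1}$ with $\omega^i_{j-1}>0$. So $b_j\omega^i_j<b_{j-1}\omega^i_{j-1}$ by (\ref{bd}).
\end{proof}

Given $w\in\R^n$ and an affine function $g$, let
\[
\Lambda_j(g)=\frac{g(v^j)}{h_j}+w_j\,g(f).
\]
This expression is linear in $g$. For $D$ as in (\ref{gauge}),
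\begin{equation}\label{equiv}
\psi_D(v^j-f)\le1+h_jw_j\quad\Longleftrightarrow\quad\Lambda_j(g_i)\ge0\ \text{ for all }i\in I .
\end{equation}
From (\ref{vertex}) we get
\begin{equation}\label{Lambda}
\Lambda_j(X_{j-1})=m_j+w_jd_{j-1},\qquad \Lambda_j(X_j)=-1+w_jd_j,\qquad \Lambda_j(X_{j+1})=\frac1{m_{j+1}}+w_jd_{j+1}.
\end{equation}
In particular,
\begin{equation}\label{Lambda3}
\Lambda_j(X_{j-1})+\Lambda_j(X_j)=-(1-m_j)(1-b_jw_j)\qquad\text{if }n=3 .
\end{equation}

\begin{lemma}\label{lem:signs}
Suppose that $Lw\ge0$ and that $b_jw_j\le1$ for all $j$. Then $\Lambda_j(X_j)\le0$ for all $j$, and $\Lambda_j(X_l)\ge0$ for all $l\ne j$. If $b_jw_j<1$ for all $j$, then all these inequalities are strict.
\end{lemma}

\begin{proof}
Let $\beta=\max\{0,b_1w_1,\dots,b_nw_n\}$. By (\ref{Lambda}) and (\ref{opposite}), it is enough to show that the three numbers
\[
d_jw_j,\qquad -d_{j-1}w_j/m_j,\qquad -m_{j+1}d_{j+1}w_j
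\]
are at most $\beta$. If $w_j\ge0$, the first is at most $\beta$ by (\ref{bd}), and the other two are at most the first by (\ref{gamma}).

Now let $w_j<0$. Then $w_{j-1}\ge-w_j/m_j>0$, so the second number is at most $\max\{0,d_{j-1}w_{j-1}\}\le\beta$. Also $w_{j+1}\ge-m_{j+1}w_j>0$, so the third is at most $\max\{0,d_{j+1}w_{j+1}\}\le\beta$. The first is at most the second by (\ref{gamma}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:single}(i)}

\begin{lemma}\label{lem:D}
For each $i$, there is a Type 2 set $D_i$ with $f$ in its interior such that
\[
\psi_{D_i}(v^j-f)\le1+h_j\,\omega^i_j/M_i\qquad(j=1,\dots,n).
\]
\end{lemma}

\begin{proof}
Let $w=\omega^i/M_i$. Then $Lw\ge0$, and $\max_jb_jw_j=1$ by Lemma \ref{lem:M}. So Lemma \ref{lem:signs} applies. Put
\[
g_j=\lambda_jX_{j-1}+\lambda_j'X_j,\qquad\text{where }\lambda_j=-\Lambda_j(X_j)\ge0,\quad\lambda_j'=\Lambda_j(X_{j-1})\ge0 .
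\]
Substituting (\ref{Lambda}) gives
\[
g_j(f)=\gamma_j>0,\qquad \Lambda_j(g_j)=0,\qquad \Lambda_{j-1}(g_j)=\frac{\gamma_j}{m_j}(Lw)_j\ge0 .
\]
For $l\notin\{j-1,j\}$, Lemma \ref{lem:signs} gives $\Lambda_l(g_j)\ge0$. By (\ref{equiv}), it remains to show that three of the $g_j$ define a Type 2 set.

If $n=4$, shift the indices so that $b_4w_4=1$. Then $\lambda_4=0$, so $g_4$ is a positive multiple of $X_4$. Thus $\{g_4\ge0,\ g_2\ge0,\ g_3\ge0\}$ is a Type 2 set.

If $n=3$, shift the indices so that $b_1w_1=1$. By (\ref{Lambda3}), $\lambda_1=\lambda_1'$ and $\lambda_3\ge\lambda_3'$. So $g_1$ is a positive multiple of $1-X_2$, and $g_3=(\lambda_3-\lambda_3')X_2+\lambda_3'(1-X_1)$. Thus $\{g_1\ge0,\ g_2\ge0,\ g_3\ge0\}$ is a Type 2 set for the frame $(X_1,X_2,1-X_1,1-X_2)$.
\end{proof}

By (\ref{N}), the function
\[
\psi=\sum_{i=1}^n\frac{H_iM_i}{\Delta N}\,\psi_{D_i}
\]
is a convex combination of the $\psi_{D_i}$. By Lemma \ref{lem:limit}, the inequality $\sum_j\psi(r^j)s_j\ge1$ holds on $U_f^k$.

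The map $L$ sends the vector $(1/h_j)_j$ to $(H_j)_j$. So (\ref{inverse}) gives $\sum_iH_i\omega^i_j=\Delta/h_j$, and Lemma \ref{lem:D} yields
\[
\psi(v^j-f)\le1+\frac{h_j}{\Delta N}\sum_{i=1}^nH_i\omega^i_j=1+\frac1N .
\]
Since $\psi$ is convex, it is at most $1+1/N$ on $B-f$. By homogeneity, $\psi\le(1+1/N)\psi_B$ everywhere. This proves (i).\qed

\subsection{Proof of Theorem \ref{thm:single}(ii)}

After renumbering and rescaling the rays, we may assume that $r^j=v^j-f$ for $j\le n$. Define
\[
\bar s_j=\frac{M_j+m_{j+1}M_{j+1}}{h_j\,\Delta\,(N+1)}\quad(j\le n),\qquad \bar s_j=0\quad(j>n).
\]
We have $\sum_j(M_j+m_{j+1}M_{j+1})/h_j=\sum_jH_jM_j=\Delta N$. Hence
\[
\sum_j\psi_B(r^j)\bar s_j=\sum_j\bar s_j=\frac N{N+1}.
\]

Let $B'$ be a maximal lattice-free set with $f$ in its interior that is not an $n$-gon. We show that $\bar s$ satisfies the cut from $B'$, which proves (ii). Define $w$ by $\psi_{B'}(r^j)=1+h_jw_j$ for $j\le n$. By (\ref{ycomb}) and convexity,
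\[
1\le\psi_{B'}(y^j-f)\le1+(Lw)_j/H_j .
\]
Thus $Lw\ge0$.

We claim that $b_jw_j\ge1$ for some $j$. Suppose not, so that the inequalities of Lemma \ref{lem:signs} are strict. Fix $j$. Since $y^j$ is not interior to $B'$, some nonzero function $g=\lambda X_{j-1}+\lambda'X_j$ is nonnegative on $B'$. Add $g\ge0$ to the description of $B'$. Then (\ref{equiv}) gives
\[
\lambda\,\Lambda_l(X_{j-1})+\lambda'\,\Lambda_l(X_j)\ge0\qquad\text{for all }l .
\]
The coefficients of $(\lambda,\lambda')$ have signs $(+,+)$ for $l=j+1$, signs $(+,-)$ for $l=j$, and signs $(-,+)$ for $l=j-1$. The first inequality makes one of $\lambda,\lambda'$ positive, and the other two then make both positive. If $n=3$, the inequality for $l=j$ and (\ref{Lambda3}) also give $\lambda'<\lambda$. Put $m_j'=\lambda'/\lambda$. Doing this for every $j$, we obtain an admissible vector $m'$ with $B'\subseteq B(m')$. By maximality, $B'$ equals the $n$-gon $B(m')$. This contradiction proves the claim.

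Choose $l$ with $b_lw_l\ge1$. By (\ref{inverse}) and Lemma \ref{lem:M},
\[
\Delta\le\Delta\,b_lw_l=\sum_{i=1}^n(Lw)_i\,b_l\omega^i_l\le\sum_{i=1}^n(Lw)_iM_i=\sum_{j=1}^n(M_j+m_{j+1}M_{j+1})w_j .
\]
Therefore
\[
\sum_j\psi_{B'}(r^j)\bar s_j=\frac N{N+1}+\sum_{j=1}^nh_jw_j\bar s_j\ge\frac N{N+1}+\frac1{N+1}=1,
\]
as required.\qed

\section{Integer hull vs.\ the three closures}

We now bound $N(B,f)$ from below in terms of $\tau$ alone. This gives the upper bounds in Theorem \ref{thm:main}.

\subsection{Approximating quadrilateral inequalities}

\begin{theorem}\label{thm:quad}
Every maximal lattice-free quadrilateral $B$ with $f$ in its interior satisfies $N(B,f)\ge\nu(\tau)$.
\end{theorem}

\begin{proof}
Let $\Sigma=\sum_jH_jM_j$ be the sum in (\ref{N4}), so that $N\ge\Sigma$. For $a,c>0$, let
\begin{equation}\label{Phi}
\Phi_t(a,c)=(t+a)\max\Big\{1,\frac ca\Big\}+\Big(1+\frac ta+\frac{1-t}c\Big)+\Big(1-t+c+\frac{tc}a\Big)+\frac ta .
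\end{equation}
For $a\ge c$ this equals $\varphi_t(a,c)$, and for $a\le c$ it is nonincreasing in $a$. Hence $\Phi_t\ge\nu(t)$ everywhere. By Lemma \ref{lem:nu}(iii), it suffices to find $t\in[\tau,1-\tau]$ and $a,c>0$ with $\Sigma\ge\Phi_t(a,c)$.

\medskip\noindent\emph{Case 1: some $d_j$ is nonpositive.}
Shift the indices so that $d_4\le0$. Then $d_2\ge1$, and (\ref{gamma}) gives $d_1,d_3>0$. Put $t=d_1$, $a=d_1/m_2$ and $c=m_3d_3$. Since $d_1+d_3=1$, we have $t\in[\tau,1-\tau]$. Dropping nonnegative terms, we get
\begin{align*}
H_1M_1&\ge(1+1/m_2)\max\{d_1,m_2m_3d_3\},& H_2M_2&\ge1+m_2+1/m_3,\\
H_3M_3&\ge(1+m_3+m_2m_3)d_3,& H_4M_4&\ge m_2 .
\end{align*}
The four right-hand sides are the four terms of (\ref{Phi}).

\medskip\noindent\emph{Case 2: all $d_j$ are positive.}
Then all $d_j$ lie in $[\tau,1-\tau]$. In terms of $\rho_j=m_jd_j/d_{j-1}$,
\[
\Sigma=\sum_{j=1}^4\max\{1,\rho_{j+1}\rho_{j+2}\}\Big(d_j+\rho_jd_{j-1}+\rho_{j-1}\rho_jd_{j-2}+\frac{d_{j+1}}{\rho_{j+1}}\Big).
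\]
With $\rho$, $d_1$ and $d_3$ held fixed, this expression is affine in $(d_2,d_4)$. So it does not increase when $(d_2,d_4)$ is replaced by a suitable one of $(1,0)$ and $(0,1)$. Shifting the indices by two if necessary, we may take $(1,0)$. Dropping nonnegative terms, we get
\[
\Sigma\ge\max\{1,\rho_2\rho_3\}\Big(d_1+\frac1{\rho_2}\Big)+\Big(1+\rho_2d_1+\frac{d_3}{\rho_3}\Big)+(d_3+\rho_3+\rho_2\rho_3d_1)+\rho_1\rho_2\,\frac{d_1}{\rho_1}.
\]
The right-hand side is $\Phi_{d_1}(1/\rho_2,\rho_3)$.
\end{proof}

\subsection{Approximating Type 3 triangle inequalities}

\begin{theorem}\label{thm:tri}
Every Type 3 triangle $B$ with $f$ in its interior satisfies $N(B,f)\ge\bar\nu(\tau)$.
\end{theorem}

\begin{proof}
Shift the indices so that $d_3$ is the largest of the $d_j$. Put
\[
e=1-d_3,\qquad z=d_2,\qquad \ell=m_3,\qquad p=1-m_2,\qquad \theta=\frac{m_1}{1-m_1},
\]
\[
A=\frac{1-e+z}{1-\ell},\qquad C=\frac{1-z}{1-p},\qquad \mu=\frac e{\ell p}.
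\]
Then $b_1=(1-z)(1+\theta)$, $b_2=e/p$ and $b_3=A$. So (\ref{N3}) gives
\begin{equation}\label{start}
N\ge A\Big(1+\frac1\theta\Big)+C(1+\theta)+\max\{\mu,\ (1-z)\theta\}.
\end{equation}
The conditions $\gamma_3>0$ and $\gamma_2>0$ read
\begin{equation}\label{zrange}
-\ell(1-e)<z<\mu\ell .
\end{equation}
The first of these is equivalent to $A>1-e$.

\medskip\noindent\emph{Case 1: $e\le0$.}
Then $A>1$. Also $z<0$ by (\ref{zrange}), so $C\ge1-z\ge1+\tau$. By (\ref{start}),
\[
N\ge2+\tau+\frac1\theta+2(1+\tau)\theta\ge\bar\nu(\tau).
\]

\noindent\emph{Case 2: $e\ge1/4$.}
We have $b_j=(1-d_{j+1})/(1-m_j)>0$ and $m_j(1-m_j)\le1/4$. The arithmetic--geometric mean inequality gives
\[
N\ge\sum_j\frac{b_j}{m_{j+1}}\ge12\prod_j(1-d_j)^{1/3}.
\]
The three numbers $1-d_j$ have sum $2$. If each is at least $e_0>0$, their product is at least $e_0^2(2-2e_0)$. For $q\ge4$, take $e_0=1/4$, which gives $N\ge162^{1/3}>5.45>\bar\nu(1/4)$. For $q\le3$ we have $e\ge1/3$, and $e_0=1/3$ gives $N\ge256^{1/3}>6>\bar\nu(1/2)$. Since $\bar\nu$ is increasing, this settles the case.

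\medskip
In the remaining cases $\tau\le e<1/4$. Hence $q\ge5$ and $\bar\nu(\tau)\le\bar\nu(1/5)<5.3$. The numbers $A$, $C$ and $1-z$ are positive. Taking each term of the maximum in (\ref{start}) and minimizing over $\theta$, we obtain
\begin{align}
N&\ge\mu+A+C+2\sqrt{AC},\label{first}\\
N&\ge A+C+2\sqrt{A(C+1-z)}.\label{second}
\end{align}

\noindent\emph{Case 3: $z\ge1/2$.}
Let $u=z+3/4$. By (\ref{zrange}),
\[
\mu+A\ge\frac z\ell+\frac u{1-\ell}\ge z+u+2\sqrt{zu}.
\]
Since $A\ge u$ and $C\ge1-z$, inequality (\ref{first}) gives
\[
N\ge1+u+2\sqrt{zu}+2\sqrt{(1-z)u}.
\]
The right-hand side is concave in $z\in[1/2,1]$. Its values at the endpoints are $9/4+\sqrt{10}$ and $11/4+\sqrt7$, and both exceed $5.3$.

\medskip\noindent\emph{Case 4: $z\le1/2$ and $\mu\ge2$.}
We have $A+C\ge2-e\ge7/4$. If $z\le0$, then $AC\ge3/4$. If $z\ge0$, then $AC\ge(z+3/4)(1-z)\ge5/8$. So (\ref{first}) gives $N\ge15/4+\sqrt{5/2}>5.3$.

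\medskip\noindent\emph{Case 5: $z\le1/2$ and $\mu\le2$.}
Let $\bar\mu=\max\{1,\mu\}$ and $\kappa=1-\bar\mu/2\in[0,1/2]$. We first show that
\begin{equation}\label{product}
A(1-z)=\frac{(1-e+z)(1-z)}{1-\ell}\ge(1-e)(1+\kappa\ell).
\end{equation}
For $z\le0$ the numerator is increasing in $z$. So (\ref{zrange}) gives the lower bound $(1-e)(1+(1-e)\ell)$, and $1-e\ge\kappa$. For $z\ge0$ the numerator is at least $(1-e)(1-z^2)$, and $z^2\le\bar\mu\ell/2=(1-\kappa)\ell$ by (\ref{zrange}). This proves (\ref{product}).

We combine (\ref{product}) with $C\ge(1-z)(1+p)$, with $\ell p\ge e/\bar\mu$, and with the inequality $(1+u)(1+u')\ge(1+\sqrt{uu'})^2$ for $u,u'\ge0$. The result is
\begin{equation}\label{roots}
\sqrt{AC}\ge\sqrt{1-e}\,\Big(1+\sqrt{\frac{\kappa e}{\bar\mu}}\Big),\qquad
\sqrt{A(C+1-z)}\ge\sqrt{2(1-e)}\,\Big(1+\sqrt{\frac{\kappa e}{2\bar\mu}}\Big).
\end{equation}
Let
\[
\chi(e)=(2+2\sqrt2)\sqrt{1-e}+2\sqrt{2e(1-e)} .
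\]
If $\mu\le1$, then $\bar\mu=1$ and $\kappa=1/2$. In that case (\ref{second}), (\ref{roots}) and $A+C\ge2\sqrt{AC}$ give $N\ge\chi(e)$.

If $1\le\mu\le2$, then $\kappa/\bar\mu\ge(2-\mu)^2/2$, because $\mu(2-\mu)\le1$. So (\ref{first}) and (\ref{roots}) give
\[
N\ge\mu+4\sqrt{AC}\ge\mu+4\sqrt{1-e}\,\big(1+(2-\mu)\sqrt{e/2}\big).
\]
The last expression is affine in $\mu$. It is at least $\chi(e)$ at $\mu=1$, and at least $2+2\sqrt3>5.3$ at $\mu=2$.

It remains to check that $\chi(e)\ge\bar\nu(\tau)$. The function $\chi$ is concave, with $\chi(0)=2(1+\sqrt2)$ and $\chi(1/5)>5.4>\frac{11}5(1+\sqrt2)$. Hence $\chi(\tau)\ge(1+\sqrt2)(2+\tau)\ge\bar\nu(\tau)$, by Lemma \ref{lem:nu}(i). Also $\chi(1/4)>5.4>\bar\nu(\tau)$. Since $e\in[\tau,1/4]$, concavity completes the proof.
\end{proof}

\begin{corollary}\label{cor:upper}
$\alpha_T(f)\le\alpha_U(f)\le1+1/\nu(\tau)$ and $\alpha_Q(f)\le1+1/\bar\nu(\tau)$.
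\end{corollary}

\begin{proof}
Let $s\in U_f^k$. By Lemmas \ref{lem:forms} and \ref{lem:limit}, $s$ satisfies all split, Type 1 and Type 2 cuts. By Theorems \ref{thm:single}(i) and \ref{thm:tri}, the point $(1+1/\bar\nu(\tau))s$ satisfies all Type 3 cuts. By Theorems \ref{thm:single}(i) and \ref{thm:quad}, the point $(1+1/\nu(\tau))s$ satisfies all quadrilateral cuts. Since $\nu\le\bar\nu$, the latter point lies in $R_f^k$. If $s\in Q_f^k$, then $s$ already satisfies the quadrilateral cuts, so the former point lies in $R_f^k$.
\end{proof}

\section{Tight examples}

We finish the proof of Theorem \ref{thm:main} by constructing examples for every $f$.

\subsection{Moving the fractional point}

\begin{lemma}\label{lem:move}
Any two rational points with the same denominator are related by an affine unimodular map.
\end{lemma}

\begin{proof}
Let $f$ have denominator $q$. A linear unimodular map takes $f$ to $(p,0)/q$ with $\gcd(p,q)=1$. An integral translation takes this point to $(p,q)/q$. The vector $(p,q)$ is primitive, so a second linear unimodular map leads to $(1,0)/q$.
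\end{proof}

Applying such a map to $f$, and its linear part to the rays, changes neither the integer hull nor the closures. So we may place $f$ at any point with denominator $q$.

Let $m$ be rational, let $f$ be interior to $B=B(m)$, and take the corner rays $v^j-f$, which are rational, as the rays of (\ref{model}). Theorem \ref{thm:single}(ii) gives
\begin{equation}\label{lower}
\alpha_T(f)\ge1+\frac1{N(B,f)}\quad\text{if }n=4,\qquad\qquad \alpha_Q(f)\ge1+\frac1{N(B,f)}\quad\text{if }n=3 .
\end{equation}

\subsection{Quadrilaterals that are worst for the triangle closure}\label{sec:badquad}

Take $f=(1-\tau,0)$ and the frame $(1-x_1,1-x_2,x_1,x_2)$, so that $d=(\tau,1,1-\tau,0)$. For rational $a\ge c>0$ and small rational $\eta>0$, let
\[
m=\Big(\eta^2,\ \frac\tau a,\ \frac c{1-\tau},\ \frac1\eta\Big).
\]
All $\gamma_j$ are positive, and $(M_1,\dots,M_4)=(\tau,\ 1,\ 1-\tau,\ \eta^2\tau/a)$. As $\eta\to0$, we have $\Delta\to1$ and
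\[
H_1M_1\to\tau+a,\quad H_2M_2\to1+\frac\tau a+\frac{1-\tau}c,\quad H_3M_3\to1-\tau+c+\frac{\tau c}a,\quad H_4M_4\to\frac\tau a .
\]
Thus $N\to\varphi_\tau(a,c)$. Taking the infimum over $a$ and $c$, we get $\alpha_T(f)\ge1+1/\nu(\tau)$ from (\ref{lower}).

\subsection{Triangles that are worst for the quadrilateral closure}\label{sec:badtri}

Take $f=(\tau,-\tau)$ and the frame $(x_1,x_2,1-x_1-x_2)$, so that $d=(\tau,-\tau,1)$. For rational $\theta>0$ and small rational $\eta>0$, let
\[
m=\Big(\frac\theta{1+\theta},\ 1-\eta,\ \tau+\eta\Big).
\]
Then $\gamma_1>1$, $\gamma_2=\tau\eta$ and $\gamma_3=\eta$, so $f$ is interior to $B(m)$. We have $b_1=(1+\tau)(1+\theta)$ and $b_2=0$, while $b_3\to1$ as $\eta\to0$. By (\ref{N3}),
\[
N\to b_1+m_1b_1+\frac1{m_1}=2+\tau+2(1+\tau)\theta+\frac1\theta .
\]
The infimum over $\theta$ is $\bar\nu(\tau)$. So (\ref{lower}) gives $\alpha_Q(f)\ge1+1/\bar\nu(\tau)$.

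\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}

The lower bounds of Sections \ref{sec:badquad} and \ref{sec:badtri} match Corollary \ref{cor:upper}. The comparison between $\alpha_T(f)$ and $\alpha_Q(f)$ is Lemma \ref{lem:nu}(ii). This proves Theorem \ref{thm:main}.

For $q\ge5$, the number $\nu(1/q)=\bar\nu(1/q)$ decreases to $2+2\sqrt2$ as $q\to\infty$. For $q\le4$, Lemma \ref{lem:nu}(iii) gives $\nu(1/q)\ge\nu(1/5)$. Hence
\[
\sup_f\alpha_T(f)=\sup_f\alpha_U(f)=1+\frac1{2+2\sqrt2}=\frac{1+\sqrt2}2,
\]
which proves Corollary \ref{cor:main}.\qed

\begin{thebibliography}{99}

\bibitem{alww} K.~Andersen, Q.~Louveaux, R.~Weismantel and L.~A.~Wolsey, Inequalities from two rows of a simplex tableau, \emph{Proceedings of IPCO 2007}, 1--15.

\bibitem{abp} G.~Averkov, A.~Basu and J.~Paat, Approximation of corner polyhedra with families of intersection cuts, arXiv:1705.02015.

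\bibitem{awate} Y.~Awate, Improved theoretical guarantees regarding a class of two-row cutting planes, arXiv:1204.1715.

\bibitem{acgt} Y.~Awate, G.~Cornu\'ejols, B.~Guenin and L.~Tun\c{c}el, On the relative strength of families of intersection cuts arising from pairs of tableau constraints in mixed integer programs, \emph{Mathematical Programming} 150 (2015), 459--489.

\bibitem{balas} E.~Balas, Intersection cuts: a new type of cutting planes for integer programming, \emph{Operations Research} 19 (1971), 19--39.

\bibitem{bbcm} A.~Basu, P.~Bonami, G.~Cornu\'ejols and F.~Margot, On the relative strength of split, triangle and quadrilateral cuts, \emph{Mathematical Programming} 126 (2011), 281--314. Statement numbers refer to arXiv:1701.06536.

\bibitem{bhk} A.~Basu, R.~Hildebrand and M.~K\"oppe, The triangle closure is a polyhedron, arXiv:1111.1780.

\bibitem{cm} G.~Cornu\'ejols and F.~Margot, On the facets of mixed integer programs with two integer variables and two constraints, \emph{Mathematical Programming} 120 (2009), 429--456.

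\bibitem{dw} S.~S.~Dey and L.~A.~Wolsey, Lifting integer variables in minimal inequalities corresponding to lattice-free triangles, \emph{Proceedings of IPCO 2008}, 463--475.

\bibitem{goemans} M.~X.~Goemans, Worst-case comparison of valid inequalities for the TSP, \emph{Mathematical Programming} 69 (1995), 335--349.

\bibitem{lovasz} L.~Lov\'asz, Geometry of numbers and integer programming, in \emph{Mathematical Programming: Recent Developments and Applications} (M.~Iri and K.~Tanabe, eds.), Kluwer, 1989.

\end{thebibliography}

\end{document}
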